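# Causal MDPs with Linear Optimal Values: Three Parent Values Are Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal Markov decision process (C-MDP), interventions affect rewards and transitions only through parent variables with $Z$ joint values. Lu, Meisami and Tewari showed that $Z$ can replace the number of interventions $A$ in tabular regret bounds, and they extended the model to linear dynamics. We determine how far the replacement extends when only the optimal value function is linear in $d$ features. Planning over horizon $H$ is then known to need at most $(dH)^{O(A)}$ samples, so replacing $A$ by a constant $Z$ would give a polynomial bound.

The replacement works for $Z=2$ and fails for $Z=3$. A single dose that sets the bias of two coins forces $2^{\Omega(\min\{A,\sqrt d,\sqrt H\})}$ samples, although the intervention kernel and the rewards are known. We also give two planners with no dependence on $A$, using $\exp(\tilde O(Z^2\sqrt d))$ and $\exp(\tilde O(\sqrt H))$ samples. For every fixed $Z\ge3$, the sample complexity is therefore
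$$\exp\big(\tilde\Theta(\min\{A,\sqrt d,\sqrt H\})\big).$$

## 1 Introduction

The amount of data that reinforcement learning (RL) needs generally grows with the numbers of states and actions. Function approximation addresses the first difficulty, and causal knowledge can address the second. For example, a physician may choose among many doses of a drug that all act through two biomarkers. If the effect of each dose on the biomarkers is known, experience with one dose is informative about the others.

Lu et al. (2021) formalized this situation as a C-MDP and proved the regret bound $\tilde O(HS\sqrt{ZT})$ for $S$ states and $T$ steps. For large state spaces they introduced causal linear MDPs, whose rewards and transitions are linear in features of the state and the parent values. That model requires the features to describe the entire dynamics. It is natural to ask only that they describe the optimal values.

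Causal knowledge would be especially useful under this assumption. With a linear optimal value function and a simulator, planning takes polynomially many samples for a fixed number of actions, and exponentially many in general. So does a C-MDP with $Z$ parent values still behave like an MDP with $Z$ actions?

We prove the following results.

1. **The replacement fails at $Z=3$.** We construct C-MDPs with three parent values that require $2^{\Omega(\min\{A,\sqrt d,\sqrt H\})}$ samples (Theorem 1). The intervention kernel is known and is the same at every state. The bound holds with a simulator, and even if the optimal state–parent value function is also linear. Two parent values, or three actions, need only polynomially many samples.

2. **The exponent is tight.** We give planners with costs $\exp(\tilde O(Z^2\sqrt d))$ and $\exp(\tilde O(\sqrt H))$, whatever the number of interventions (Theorems 2 and 3). With the known bound in $A$, this settles the exponent up to logarithmic factors for every fixed $Z$. The main tool is a geometric lemma proved by methods from communication complexity.

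## 2 Related Work

The use of known parent distributions comes from causal bandits (Lattimore et al., 2016). Later work refined $Z$ to the capacity or the dimension of the intervention kernel (Eldowa et al., 2024; Liu et al., 2024). Both quantities are at most 3 in our construction. Lu et al. (2021) treat causal linear MDPs by reduction to the linear MDPs of Jin et al. (2020). Our results leave that guarantee intact and show the cost of assuming linearity of the optimal values alone.

The closest work concerns linear optimal values without causal structure. Weisz et al. (2021a) proved an exponential lower bound for linear $Q^*$ with exponentially many actions. Weisz et al. (2021b) introduced TensorPlan, whose cost under linear $V^*$ is polynomial for fixed $A$. Weisz et al. (2022) proved the lower bound $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ with $\min\{d^{1/4},\sqrt H\}$ actions. Their transitions are deterministic and a state has a growing number of successors, so the instance has no small causal bottleneck. Theorem 1 uses stochastic transitions, raises $d^{1/4}$ to $\sqrt d$, and needs only three parent values. Du et al. (2021) give a polynomial bound when $V^*$ and $Q^*$ are both linear on a list of states supplied in advance. As in the local access model of Weisz et al. (2022), our learner receives no such list.

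Several of our techniques have precedents.

- The lower bound keeps the outline of Weisz et al. (2021a, 2022): a guessing game whose values shrink each round and which stops on a good guess. The new step implements a round with three outcomes, using the quadratic scoring rule of Brier (1950).
- Our first planner follows the optimistic elimination scheme of Jiang et al. (2017) and TensorPlan. Its analysis bounds a signed version of the eluder dimension of Russo and Van Roy (2013).
- That bound builds on the large-rectangle theorem of Lovett (2016), its proofs by Rothvoß (2014) and Sudakov and Tomon (2023), and the rank-halving argument of Nisan and Wigderson (1995). Hunter et al. (2024) prove related rectangle theorems for nonnegative matrices.
- Kane et al. (2023) obtained an $\exp(\tilde O(\sqrt H))$ upper bound for deterministic transitions and few actions. Our second planner reaches this exponent for stochastic C-MDPs. It combines sparse sampling (Kearns et al., 2002), nested multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023), and core sets with restarts (Yin et al., 2022).

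## 3 Preliminaries

**Causal MDP.** The finite state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, and episodes begin at $s_1\in\mathcal S_1$. There are at most $A$ interventions and at most $Z$ parent values. Intervention $a$ at state $s$ produces an observed parent value $z\sim P(\cdot|s,a)$. The learner receives $R(s,z)\in[0,1]$ and moves to $s'\sim\mathbb P(\cdot|s,z)$ in the next layer. The optimal values satisfy
$$q^*(s,z)=R(s,z)+\mathbb PV^*(s,z),\qquad Q^*(s,a)=\sum_zP(z|s,a)q^*(s,z),\qquad V^*(s)=\max_aQ^*(s,a),$$
with $V^*=0$ on $\mathcal S_{H+1}$. We write $R(s,a)$ and $\mathbb Pg(s,a)$ for the averages of $R(s,z)$ and $\mathbb Pg(s,z)$ over $z\sim P(\cdot|s,a)$.

**Linear optimal values.** Vector norms are Euclidean. Put $B=2H\sqrt d$.

**Assumption 1 (Linear $V^*$).** There are features $\varphi(s)\in\mathbb R^d$ of norm at most 1, vanishing on $\mathcal S_{H+1}$, and unknown vectors $\theta_h^*$ of norm at most $B$, such that $V^*(s)=\langle\varphi(s),\theta_h^*\rangle$ on $\mathcal S_h$.

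**Assumption 2 (Linear $q^*$).** There are features $\phi(s,z)\in\mathbb R^d$ of norm at most 1 and unknown vectors $w_h^*$ of norm at most $B$, such that $q^*(s,z)=\langle\phi(s,z),w_h^*\rangle$ on $\mathcal S_h$.

**Access and cost.** On meeting a state $s$, the learner is told its features, $R(s,\cdot)$ and $P(\cdot|s,\cdot)$. It is given neither $\mathbb P$ nor a list of the states.

An *online learner* plays episodes from $s_1$. Its regret is $R_K=\sum_{i=1}^K(V^*(s_1)-V^{\pi_i}(s_1))$.

A *planner* plays one episode. At any time it may ask a simulator for a sample $(z,s')$ at any state it has met, under any intervention. It is *$\epsilon$-sound* if its expected return is at least $V^*(s_1)-\epsilon$ on every instance. Its *cost* is the worst-case number of sampled transitions, real or simulated. Let $\mathsf N(d,H,A,Z)$ be the least cost of a $1/4$-sound planner under Assumption 1. Throughout, $0<\epsilon\le1/4$ and $L=\log(2dHZ/\epsilon)$.

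**TensorPlan.** We use the following result of Weisz et al. (2021b). Suppose that, in an MDP with $A$ actions, $V^*$ is linear in $d'$-dimensional features of norm at most 1, with one parameter of norm at most $B'$ for all steps. Then there is an $\epsilon$-sound planner of cost $\mathrm{poly}((d'H/\epsilon)^A,B')$.

Concatenating the vectors $\theta_h^*$ gives $\mathsf N\le(2dH)^{O(A)}$. If $Z=2$, then $Q^*(s,a)$ is affine in the probability of one parent value. Keeping the two interventions that minimize and maximize this probability preserves $V^*$. Hence
$$\mathsf N(d,H,A,2)\le\mathrm{poly}(d,H)\qquad\text{for every }A.\tag{1}$$

**Probes.** For each $z$, choose $a_z\in\arg\max_aP(z|s,a)$. A *probe* of $s$ queries one of these $Z$ interventions uniformly at random. Its parent distribution $\rho_s$ satisfies $P(z|s,a)\le Z\rho_s(z)$. For $u\in\mathbb R^Z$ define, with $0/0=0$,
$$G_{s,a}(u)=R(s,a)+\sum_z\frac{P(z|s,a)}{\rho_s(z)}u_z,\qquad G_s(u)=\max_aG_{s,a}(u).$$
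These functions are $Z^2$-Lipschitz. Let $e_z$ be a standard basis vector, and put $u_s(g)=\mathbb E[g(s')e_z]$ for a probe $(z,s')$. Then
$$G_{s,a}(u_s(g))=R(s,a)+\mathbb Pg(s,a).\tag{2}$$

## 4 Two-Coin Causal MDPs

This section states the lower bound. It uses one fixed intervention kernel.

**Definition 1 (Two-coin kernel).** The interventions are doses $a\in\{0,\dots,A-1\}$. At every state, dose $a$ tosses two independent coins of bias $a/(A-1)$. The parent value $z\in\{0,1,2\}$ is the number of heads.

In our instances, the learner uses the extreme doses to spell out a guess of a secret word. The value of a guess is quadratic in the number $t$ of correct blocks. A guess with $t>A$ is paid at once, but it is exponentially hard to find.

Any other guess leads to a round with smaller stakes. The difficulty is to recover the larger value of the current round from this smaller round. We arrange that the action values of the doses are the desired quadratic minus a multiple of $(t-a)(t-a-1)$. The best dose then recovers the quadratic exactly for every $t\le A$. Three outcomes suffice because their probabilities span all quadratics in $a$.

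**Theorem 1.** *Let $A\ge2$ and $b\ge6$ be integers, and suppose $d\ge55A^24^b$ and $H\ge44A^2b^2$. Put*
$$N_*=2^{(b-5)(A+1)-2}.$$
*There is a finite family of C-MDPs with the two-coin kernel, satisfying Assumptions 1 and 2 and with returns in $[0,1]$, such that:*

*(a) every planner of cost less than $N_*$ is more than $1/4$-suboptimal on some member;*

*(b) if $KH\le N_*$, every online learner has $\mathbb ER_K\ge K/4$ on some member.*

Taking $b=6$ gives the bound in the abstract. Taking $2^b$ of order $\sqrt d/A$ gives $d^{\Omega(A)}$ when $d$ is large, $A\le d^{1/4}$ and $H\ge44A^2\log_2^2d$. Thus no polynomial bound is possible at $Z=3$ once $A$ grows, however slowly.

## 5 Causal Elimination

We now show that small $Z$ still gives a subexponential dependence on $d$. Algorithm 1 proposes an optimistic parameter $\vartheta=(\theta_h,w_h)_h$ and looks for a Bellman equation that it violates. It has two versions.

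**With a simulator.** At $s\in\mathcal S_h$, the policy $\pi_\vartheta$ makes $n_2$ fresh probes and averages $e_z\varphi(s')^\top$ to obtain a matrix $\hat M_s$. This defines a test
$$f_s(\vartheta')=G_s(\hat M_s\theta'_{h+1})-\langle\varphi(s),\theta'_h\rangle.\tag{3}$$
The policy plays an intervention attaining the maximum in $f_s(\vartheta)$. The vectors $w_h$ are unused.

**Online.** The policy instead attains the maximum, at $\vartheta'=\vartheta$, in the test
$$f_s(\vartheta')=\max_a\sum_zP(z|s,a)\langle\phi(s,z),w'_h\rangle-\langle\varphi(s),\theta'_h\rangle.\tag{4}$$
Each batch of episodes also supplies, for every $h$, the test
$$g_h(\vartheta')=\text{batch average of }\big[R(s_h,z_h)+\langle\varphi(s_{h+1}),\theta'_{h+1}\rangle-\langle\phi(s_h,z_h),w'_h\rangle\big].\tag{5}$$

> **Algorithm 1: C-Elim**
>
> **Input:** thresholds $\Delta,\zeta$ and sample sizes $n_1,n_2$, specified in Appendix B.
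>
> 1. Initialize an empty list of tests $\mathcal T$.
> 2. Maximize $\langle\varphi(s_1),\theta_1\rangle$ over $\vartheta$, subject to $\|\theta_h\|,\|w_h\|\le B$ for all $h$ and $|f(\vartheta)|\le\zeta$ for all $f\in\mathcal T$. If this is infeasible, return an arbitrary policy.
> 3. Generate $n_1$ episodes with $\pi_\vartheta$ and collect their tests.
> 4. If one of them has $f(\vartheta)\le-\Delta$, add it to $\mathcal T$ and go to step 2. Otherwise return $\pi_\vartheta$.

Every test is a convex function of at most $Z+2$ linear measurements, however many interventions there are. This is what limits the number of rounds.

**Theorem 2.** *(a) Under Assumption 1, running C-Elim in the simulator and then playing its output is $\epsilon$-sound. Its cost is*
$$\exp\big(O(Z^2\sqrt d\,L^3)\big).$$
*(b) Under Assumptions 1 and 2, online C-Elim returns an $\epsilon$-optimal policy with probability at least $1-\epsilon$, using a number of episodes with the same bound.*

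By Theorem 1, the online bound also has the optimal exponent in $d$, up to logarithms, for fixed $Z\ge3$, fixed $\epsilon\le1/8$, $A\ge\sqrt d$ and $d\le H\le\mathrm{poly}(d)$.

## 6 Causal Lookahead

The second planner looks ahead for about $\sqrt H$ steps at a time and fits a linear function between successive segments.

Given a function $g$ on a target layer, define a recursive estimate $\mathrm{Est}(s,i)$ for $i\ge0$, and set $\mathrm{Est}(s,-1)=0$. On the target layer it returns $g(s)$. At an earlier state, for each $j=0,\dots,i$, it makes $4^{i-j}$ probes $(z,s')$ and averages
$$\big(\mathrm{Est}(s',j)-\mathrm{Est}(s',j-1)\big)e_z.$$
It adds these averages to obtain $\hat u$ and returns $G_s(\hat u)$. All calls use fresh samples.

> **Algorithm 2: C-Lookahead**
>
> **Input:** current state $s_0\in\mathcal S_{h_0}$ and precision $n$.
>
> 1. The checkpoints are $H+1$ and the multiples of $\lceil\sqrt H\rceil$ in $(h_0,H]$. Set $g_{H+1}=0$. Give each other checkpoint an empty list $\mathcal C_h$, and write $\Lambda_h=2^{-n}B^{-2}I+\sum_{s\in\mathcal C_h}\varphi(s)\varphi(s)^\top$.
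> 2. Visit the checkpoints $h\le H$ in decreasing order. For $s\in\mathcal C_h$, compute $y_s=\mathrm{Est}(s,n)$ with the next checkpoint as target. Set $\hat\theta_h=\Lambda_h^{-1}\sum_{s\in\mathcal C_h}y_s\varphi(s)$, and let $g_h$ be $\langle\varphi(\cdot),\hat\theta_h\rangle$ clipped to $[0,H]$.
> 3. Run $\mathrm{Est}(s_0,n)$ with the first checkpoint as target. Return an intervention maximizing $G_{s_0,a}(\hat u)$.
>
> Whenever $g_h(s)$ is requested for $h\le H$ and $\varphi(s)^\top\Lambda_h^{-1}\varphi(s)>1$, add $s$ to $\mathcal C_h$ and restart step 2.

**Theorem 3.** *Under Assumption 1, using C-Lookahead at every step with $n=\lceil C\sqrt H\,L\rceil$, for a sufficiently large absolute constant $C$, is $\epsilon$-sound. Its cost is $\exp(O(\sqrt H\,L))$.*

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $Z\ge3$, $A\ge2$ and $d,H\ge C$,*
$$c\min\{A,\sqrt d,\sqrt H\}\ \le\ \log\mathsf N(d,H,A,Z)\ \le\ C\min\{A,Z^2\sqrt d,\sqrt H\}\log^3(dHZ).$$

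The lower bound is Theorem 1 with $b=6$ and the largest admissible number of doses not exceeding $A$. The upper bound takes the best of TensorPlan, Theorem 2(a) and Theorem 3.

## 7 Discussion

For tabular C-MDPs, the number of parent values can stand in for the number of interventions. Under linear optimal values, (1) and Corollary 1 show that this holds at $Z=2$ and fails from $Z=3$ on. For fixed $Z\ge3$, the causal structure caps the effective number of interventions at about $\min\{\sqrt d,\sqrt H\}$.

Two questions remain open. First, when $Z$ grows and the horizon is long, our exponents differ by a factor of up to $Z^2$. Second, we count only samples and make no claim about the running time of the optimization in C-Elim.

## References

- Brier (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*.
- Du, Kakade, Lee, Lovett, Mahajan, Sun and Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
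- Eldowa, Cesa-Bianchi, Metelli and Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Hunter, Milojević, Sudakov and Tomon (2024). Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kane, Liu, Lovett, Mahajan, Szepesvári and Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
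- Lattimore, Lattimore and Reid (2016). Causal bandits: Learning good interventions via causal inference. *NeurIPS*.
- Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*.
- Liu, Attias and Roy (2024). Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950.
- Lovett (2016). Communication is bounded by root of rank. *Journal of the ACM*.
- Lu, Meisami and Tewari (2021). Causal Markov decision processes: Learning good interventions efficiently. arXiv:2102.07663.
- Nisan and Wigderson (1995). On rank vs. communication complexity. *Combinatorica*.
- Rothvoß (2014). A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Sudakov and Tomon (2023). Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524.
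- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Weisz, Amortila and Szepesvári (2021a). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, Amortila, Janzer, Abbasi-Yadkori, Jiang and Szepesvári (2021b). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*; arXiv:2102.02049.
- Weisz, Szepesvári and György (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*; arXiv:2110.02195.
- Yin, Hao, Abbasi-Yadkori, Lazić and Szepesvári (2022). Efficient local planning with linear function approximation. *ALT*.

## A Proof for Theorem 1

Notation introduced within an appendix is local to it.

### A.1 Construction

Put
$$m=A-1,\qquad k=10m+1,\qquad M=k(k-1),\qquad \ell=4(A+1)b.$$
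An instance is indexed by a secret $\sigma\in\{0,1\}^{kb}$, divided into $k$ blocks of $b$ bits. A *guess* is a word $w\in\{0,1,*\}^{kb}$. A block of $w$ *matches* if it agrees with $\sigma$ at all its non-$*$ positions. Let $t(w)$ be the number of matching blocks, and define
$$F(t)=t(t-1),\qquad c_r=\frac{(4/5)^r}{2M},\qquad v_r(w)=c_r\Big(\frac M{10}+F(t(w))\Big)\in\Big[0,\frac{11}{20}\Big].$$

The main states are triples $(r,i,w)$, where $0\le r<\ell$, $0\le i\le kb$, and the first $i$ positions of $w$ contain no $*$. Such a state lies in layer $r(kb+1)+i+1$. The initial state is $(0,0,*\cdots*)$.

Layers $2,\dots,H$ also contain a *win* state, and layers $2,\dots,H+1$ contain a *lose* state. Both lead to the next lose state. Win states pay 1 and all other states pay 0. The construction fits in the horizon because $\ell(kb+1)+1\le44A^2b^2$.

To *enter* $(r,i,w)$ means to move to that state, except in two cases:

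- (E1) $i=kb$ and $t(w)\ge m+2$;
- (E2) $r=\ell$.

In these cases the process moves to win with probability $v_r(w)$, and otherwise to lose. Triples satisfying (E1) are removed from the state space.

**Search states ($i<kb$).** Given $z$, obtain $w'$ by replacing position $i+1$ with $\mathbf 1\{z=2\}$ if that position is $*$. Otherwise let $w'=w$. Enter $(r,i+1,w')$.

**Scoring states ($i=kb$).** Given $z$, put $\lambda_z=z/20$, $\pi_z=\frac58(1+\lambda_z)^2$, and
$$\omega_{r,z}=c_r\Big[\frac M{10}-\frac{M(1+\lambda_z)^2}{20}-\frac{M\lambda_z^2}{2}-\frac{mz}4-\frac{m^2z(z-1)}4\Big].$$
There are three outcomes.

- With probability $\omega_{r,z}$, move to win.
- With probability $\pi_z$, replace each block of $w$ independently by stars with probability $\lambda_z/(1+\lambda_z)$. Call the result $w'$ and enter $(r+1,0,w')$.
- Otherwise move to lose.

These are valid probabilities. Since $M\ge100m^2$, the bracket in $\omega_{r,z}$ is at least $M(0.1-0.0605-0.005-0.01)>0$. Also $\omega_{r,z}\le1/20$ and $\pi_z<0.76$.

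### A.2 Main Proof

**Claim 1.** *Every main state satisfies $V^*(r,i,w)=v_r(w)$. In particular, $V^*(s_1)=11/20$.*

*Proof for Claim 1.* We use backward induction. By the induction hypothesis and the payout rule, entering any triple $(r',i',w')$ in the next layer is worth $v_{r'}(w')$.

At a search state, filling a star cannot increase $t$, and the correct bit preserves $t$. Doses $0$ and $m$ produce the two bits with certainty. Since $F$ is nondecreasing on the nonnegative integers, the optimal value is $v_r(w)$.

At a scoring state, write $t=t(w)\le m+1$, and let $u_j$ indicate that block $j$ matches. After erasure, the blocks match independently with probabilities $(u_j+\lambda_z)/(1+\lambda_z)$. Since $F$ counts ordered pairs of distinct matching blocks and $2(k-1)\lambda_z=mz$,
$$(1+\lambda_z)^2\,\mathbb EF(t(w'))=\sum_{j\ne j'}(u_j+\lambda_z)(u_{j'}+\lambda_z)=F(t)+mzt+M\lambda_z^2.\tag{6}$$
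We have $\pi_zc_{r+1}=\frac12c_r(1+\lambda_z)^2$. Substituting into $q^*(s,z)=\omega_{r,z}+\pi_z\mathbb Ev_{r+1}(w')$ gives
$$q^*(s,z)=\frac{c_rM}{10}+\frac{c_r}2\Big[F(t)+mzt-\frac{mz}2-\frac{m^2z(z-1)}2\Big].\tag{7}$$
Under dose $a$, we have $\mathbb E[mz]=2a$ and $\mathbb E[m^2z(z-1)]=2a^2$. Therefore
$$Q^*(s,a)=\frac{c_rM}{10}+\frac{c_r}2\big[F(t)+2at-a-a^2\big]=v_r(w)-\frac{c_r}2(t-a)(t-a-1).$$
A product of consecutive integers is nonnegative, and this one vanishes at $a=\min\{t,m\}$. ∎

**Claim 2.** *Assumptions 1 and 2 hold, with feature formulas that do not depend on $\sigma$.*

*Proof for Claim 2.* Index coordinates by a pair of blocks $j<j'$ and two $b$-bit strings. Let $e(\sigma)$ have a 1 exactly at the coordinates that list the true contents of the two blocks. The vector $\theta=(1,2^be(\sigma))$ has both dimension and squared norm equal to
$$1+4^bM/2\le55A^24^b\le d.$$

Consider a function of $\sigma$ of the form $g_0+\sum_{j<j'}g_{jj'}(\sigma^{(j)},\sigma^{(j')})$, where $\sigma^{(j)}$ denotes block $j$, $|g_0|\le1/20$ and $|g_{jj'}|\le1/M$. It equals $\langle(g_0,2^{-b}g),\theta\rangle$. This feature vector has squared norm at most $1/400+1/(2M)\le1$.

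The value $v_r(w)$ has this form with $g_{jj'}=2c_ru_ju_{j'}$. So does $q^*(s,z)=v_r(w')$ at a search state. Since $(k-1)t=\sum_{j<j'}(u_j+u_{j'})$, expression (7) has this form with
$$g_{jj'}=c_r\big(u_ju_{j'}+\lambda_z(u_j+u_{j'})\big).$$
Win states use the feature $(1,0,\dots,0)$ and lose states use zero. Pad all vectors with zeros to dimension $d$, and take $\theta_h^*=w_h^*=\theta$. ∎

Define a *reference instance* by the same transition rules, with $t(w)$ replaced by 0 for every $w$. It displays the same features, rewards and kernel. In this instance the left side of (6) is zero, so (6) holds with $\le$ at $t=0$. The induction of Claim 1 then shows that no policy earns more than $c_0M/10=1/20$ in expectation.

Draw $\sigma$ uniformly. Run a learner for at most $N$ transitions on the reference instance and on instance $\sigma$, using the same random numbers. The reference run is independent of $\sigma$. The runs can first differ in only two ways.

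1. The reference run enters a scoring state whose guess satisfies (E1) for $\sigma$. For a fixed star-free guess, the number of matches is $\mathrm{Bin}(k,2^{-b})$. The probability per transition is therefore at most
$$\binom{k}{m+2}2^{-b(m+2)}\le(28\cdot2^{-b})^{A+1}.$$
2. The payout in (E2) differs. The probability per transition is at most $c_\ell M\le(4/5)^\ell\le2^{-b(A+1)}$.

The sum of these bounds is at most $2^{-(b-5)(A+1)}=1/(4N_*)$. Hence the runs differ with probability at most $N/(4N_*)$.

Returns lie in $[0,1]$. Averaged over $\sigma$, every episode completed within the budget therefore has expected suboptimality at least
$$\frac{11}{20}-\frac1{20}-\frac N{4N_*}.$$
This exceeds $1/4$ when $N<N_*$, which proves (a). Taking $N=KH$ and summing over episodes proves (b). ∎

## B Proof for Theorem 2

Call $f:\mathbb R^D\to\mathbb R$ a *$k$-test* if $f(x)=\max_{p\in\mathcal P}\langle p,x\rangle$, where $\mathcal P$ is a nonempty finite subset of the unit ball spanning at most $k$ dimensions.

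**Lemma 1 (Number of eliminations).** *Let $D\ge2$, $0<\delta\le1/2$ and $\eta=10^{-5}\delta^2D^{-5}$. Suppose that points $x_1,\dots,x_N$ in the unit ball and $k$-tests $f_1,\dots,f_N$ satisfy*
$$f_i(x_i)\le-\delta\quad\text{for all }i,\qquad |f_i(x_j)|\le\eta\quad\text{for all }i<j.$$
*Then $\log N=O(k^2\sqrt D\log^3(D/\delta))$.*

### B.1 Main Proof

Put $D=3d+1$. A test (3), (4) or (5) at step $h$ is a maximum of linear functions of $(1,\theta_h,\theta_{h+1},w_h)$. Its coefficient vectors have norm at most $3Z^2$ and span at most $Z+2$ dimensions. After division by $6Z^2B$, it is a $(Z+2)$-test of
$$x=(1,\theta_h,\theta_{h+1},w_h)/(2B),$$
which lies in the unit ball.

Set $\Delta=\epsilon/(8H)$ and $\delta=\Delta/(6Z^2B)$. Take $\eta$ from Lemma 1 and put $\zeta=6Z^2B\eta\le\Delta$.

For each $h$, the tests added at step $h$, paired with the parameters they rejected, satisfy Lemma 1. The algorithm therefore always stops within
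$$T_0=\exp(O(Z^2\sqrt d\,L^3))$$
rounds.

Let $\alpha=\epsilon/(100HB)$. Call an episode *violating* if one of its state tests has $f_s(\vartheta)\le-\Delta$. Take $n_1\ge\alpha^{-1}\log(T_0/\alpha)$. By a union bound over rounds, with probability at least $1-\alpha$, step 4 returns no policy whose probability of a violating episode exceeds $\alpha$. Below, write $V_\vartheta(s)=\langle\varphi(s),\theta_h\rangle$ on $\mathcal S_h$.

**Part (a).** Take the least such $n_1$. Call a test (3) *accurate* if
$$\big\|\hat M_s-\mathbb E[e_z\varphi(s')^\top]\big\|_F\le\zeta/(Z^2B).$$
By Hoeffding's inequality, $n_2=\mathrm{poly}(d,H,Z,1/\epsilon,\log T_0)$ probes make the probability of inaccuracy at most $\alpha/(T_0n_1H)$.

By (2), an accurate test satisfies $|f_s(\vartheta^*)|\le\zeta$. So with probability at least $1-2\alpha$, the true parameter stays feasible and the returned policy has violation probability at most $\alpha$. On this event $V_\vartheta(s_1)\ge V^*(s_1)$.

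In a fresh episode of this policy, all tests are accurate and unviolated with probability at least $1-2\alpha$. Each residual
$$V_\vartheta(s_h)-R(s_h,a_h)-\mathbb PV_\vartheta(s_h,a_h)$$
is then at most $\Delta+\zeta\le2\Delta$, and it is always at most $3B$. The expected sum of the residuals telescopes to $V_\vartheta(s_1)-V^{\pi_\vartheta}(s_1)$. Including the earlier failure event, the expected suboptimality is at most
$$2H\Delta+6HB\alpha+2H\alpha\le\epsilon.$$

**Part (b).** Tests (4) vanish exactly at $\vartheta^*$. Let $\bar g_h$ be the expectation of (5) under the current policy. It also vanishes at $\vartheta^*$.

Increase $n_1$ to a sufficiently large $\mathrm{poly}(d,H,Z,1/\epsilon,\log T_0)$. Hoeffding's inequality, applied to the coefficients, shows that with probability at least $1-\alpha$ every test (5) is within $\zeta$ of its expectation, uniformly over parameters obeying the norm bounds. Then $\vartheta^*$ stays feasible, and the returned parameter has $\bar g_h(\vartheta)\ge-2\Delta$ for every $h$.

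With probability at least $1-2\alpha\ge1-\epsilon$, optimism and telescoping give
$$V^*(s_1)-V^{\pi_\vartheta}(s_1)\le-\mathbb E\sum_hf_{s_h}(\vartheta)-\sum_h\bar g_h(\vartheta)\le H\Delta+2HB\alpha+2H\Delta\le\epsilon.$$

In both versions the number of samples is $T_0\cdot\mathrm{poly}(d,H,Z,1/\epsilon,\log T_0)$, as required. ∎

### B.2 Proof for Lemma 1

Write $\mathcal P_i$ for the set defining $f_i$. We need the following lemma, proved in Section B.3.

**Lemma 2 (Flat rectangle).** *Let $I_0,J_0$ be nonempty finite sets and $0<\eta\le1/2$. Suppose that $k$-tests $f_i$ and points $x_j$ in the unit ball satisfy $|f_i(x_j)|\le\eta$ on $I_0\times J_0$. Then there are a set $I_1\subseteq I_0$, a distribution $\nu$ on $J_0$, and vectors $p_i\in\mathcal P_i$ such that*
$$|I_1|\ge e^{-\kappa}|I_0|,\qquad \max_j\nu(j)\le\frac{e^\kappa}{|J_0|},\qquad \mathbb E_{j\sim\nu}|\langle p_i,x_j\rangle|\le18\eta D\quad(i\in I_1),$$
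*where $\kappa=O(k\sqrt D\log(1/\eta)\log(2D))$.*

We may assume $k\le D$. Put $\gamma=1/(30k)$. We repeatedly shrink a nonempty set $J\subseteq[N]$, while maintaining positive definite matrices $X,W$ with
$$x_j^\top X^{-1}x_j\le1\quad(j\in J),\qquad \tau:=\mathrm{tr}(WX)\le1.$$
Initially $J=[N]$, $X=I$ and $W=I/D$.

For $i\in J$, *every* $p\in\mathcal P_i$ has $\langle p,x_i\rangle\le-\delta$. Since $W^{1/2}XW^{1/2}\preceq\tau I$, it follows that
$$\delta^2\le p^\top Xp\le\tau\,p^\top W^{-1}p.\tag{8}$$
In particular, $\tau\ge\delta^2\lambda_{\min}(W)$.

Let $U_i$ have $k$ orthonormal columns whose span contains $\mathcal P_i$, and define
$$\Phi=\max_{i\in J}\det\big(U_i^\top(W^{-1}+\delta^2I)U_i\big).$$
We always have $\Phi\ge\delta^{2k}$, and initially $\Phi\le(2D)^k$. Each round will decrease either $\tau$ or $\Phi$.

Suppose $|J|\ge2$. Split $J$ into an earlier part $I_0$ and a later part $J_0$, each of size at least $|J|/3$, and apply Lemma 2. Define
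$$\Sigma=\mathbb E_\nu[x_jx_j^\top]+\eta I,\qquad Y=\Big(X^{-1}+\frac\gamma{2D}\Sigma^{-1}\Big)^{-1}.$$
Then $Y\preceq X$ and $Y\preceq(2D/\gamma)\Sigma$. Since $|\langle p_i,x_j\rangle|\le1$, we have $p_i^\top\Sigma p_i\le19\eta D$ for $i\in I_1$. Hence
$$p_i^\top Yp_i\le38\eta D^2/\gamma\qquad(i\in I_1).\tag{9}$$

**Case 1: $\mathrm{tr}(WY)\le(1-2\gamma)\tau$.** Let $J'=\{j\in J_0:x_j^\top\Sigma^{-1}x_j\le2D\}$. Markov's inequality gives $\nu(J')\ge1/2$, so $|J'|\ge e^{-\kappa}|J|/6$. On $J'$ we have $x_j^\top Y^{-1}x_j\le1+\gamma$.

Replace $J$ by $J'$ and $X$ by $(1+\gamma)Y$. The invariants hold, $\Phi$ does not increase, and $\tau$ is multiplied by at most $1-\gamma$.

**Case 2: $\mathrm{tr}(W(X-Y))<2\gamma\tau$.** Let $\Pi$ project onto the eigenspaces of $W^{1/2}YW^{1/2}$ with eigenvalue at most $\gamma\tau/D$. Since $X-Y\succeq0$,
$$\mathrm{tr}(\Pi W^{1/2}XW^{1/2})\le\gamma\tau+2\gamma\tau.$$
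Replace $J$ by $I_1$ and $W$ by
$$W'=\frac{W^{1/2}(I+\Pi)W^{1/2}}{1+3\gamma}.$$
Then $\mathrm{tr}(W'X)\le\tau$, so the invariants hold. Also $W'\succeq W/(1+3\gamma)$.

To see that $\Phi$ decreases, fix $i\in I_1$ and put $v=W^{-1/2}p_i$. By (8), $\|v\|^2\ge\delta^2/\tau$. By (9) and the definition of $\Pi$,
$$\frac{\|(I-\Pi)v\|^2}{\|v\|^2}\le\frac{38\eta D^3}{\gamma^2\delta^2}\le\frac12.$$
Let $E=W^{-1}+\delta^2I$ and $E'=E-\frac12W^{-1/2}\Pi W^{-1/2}$, so that $0\prec E'\preceq E$. We have
$$p_i^\top Ep_i\le2\|v\|^2,\qquad p_i^\top(E-E')p_i\ge\|v\|^2/4.$$
Thus all eigenvalues of $U_i^\top E'U_i$ relative to $U_i^\top EU_i$ are at most 1, and the smallest is at most $7/8$. Since $(I+\Pi)^{-1}=I-\Pi/2$, we also have $(W')^{-1}+\delta^2I\preceq(1+3\gamma)E'$. Therefore $\Phi$ is multiplied by at most
$$\tfrac78(1+3\gamma)^k\le\tfrac78e^{1/10}<0.97.$$

**Counting rounds.** Suppose the two cases occur $r_1$ and $r_2$ times. The bounds on $\Phi$ give $r_2=O(k\log(D/\delta))$. The bounds on $\tau$ give
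$$(1-\gamma)^{r_1}\ge\tau\ge\frac{\delta^2}{D}(1+3\gamma)^{-r_2},$$
so $r_1\le3r_2+30k\log(D/\delta^2)$.

The process therefore reaches $|J|=1$ within $O(k\log(D/\delta))$ rounds. Each round retains at least a fraction $e^{-\kappa}/6$ of $J$. Hence
$$\log N\le O(k\log(D/\delta))\,(\kappa+\log6)=O(k^2\sqrt D\log^3(D/\delta)).\qquad∎$$

### B.3 Proof for Lemma 2

A maximal $\eta$-separated subset of $\mathcal P_i$ has at most $(3/\eta)^k$ elements. For each $j$, one of them has inner product at least $-2\eta$ with $x_j$. So we can choose $p_i\in\mathcal P_i$ such that
$$C_i=\{j\in J_0:\langle p_i,x_j\rangle\ge-2\eta\}$$
has size at least $(\eta/3)^k|J_0|$. The *slack*
$$\sigma_i(j)=2\eta-\langle p_i,x_j\rangle$$
lies in $[\eta,2]$, and is at most $4\eta$ on $C_i$.

For a distribution $\nu$ with full support on $J_0$, call row $i$ *finished* if $\mathbb E_\nu\sigma_i<16\eta D$. A finished row satisfies the last inequality of the lemma. Let $n\le D+1$ be the dimension of the span of the vectors $(1,x_j)$.

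**Claim 3.** *For any such $\nu$ and any nonempty set of unfinished rows, there is a full-support distribution $\nu'\le3\nu$ such that at least a fraction $1/(100n)$ of these rows satisfy*
$$\frac{\nu'(C_i)}{\mathbb E_{\nu'}\sigma_i}\ge\Big(1+\frac1{12\sqrt n}\Big)\frac{\nu(C_i)}{\mathbb E_\nu\sigma_i}.$$

*Proof for Claim 3.* We first change coordinates as in Lewis (1978). Identify the span of the vectors $(1,x_j)$ with $\mathbb R^n$. Maximize $|\det T|$ over the compact set of linear maps with $\mathbb E_\nu\|T(1,x_j)\|\le1$, and put $y_j=T(1,x_j)\ne0$. The constraint is tight at the maximum. Differentiating $\log|\det T|-n\log\mathbb E_\nu\|T(1,x_j)\|$ there gives
$$\mathbb E_\nu\|y_j\|=1,\qquad \mathbb E_\nu\frac{y_jy_j^\top}{\|y_j\|}=\frac In.$$
Thus $\mathbb E_\nu[\langle v,y_j\rangle^2/\|y_j\|]=\|v\|^2/n$ for every $v$. Two applications of Cauchy–Schwarz yield
$$\sqrt n\,\mathbb E_\nu|\langle v,y_j\rangle|\le\|v\|\le n\,\mathbb E_\nu|\langle v,y_j\rangle|.\tag{10}$$
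The constant function 1 equals $\langle v_0,y_j\rangle$ for some $v_0$. By (10), $\|v_0\|\le n$, so $\|y_j\|\ge1/n$ for every $j$.

Fix an unfinished row $i$ and write $\sigma_i(j)=\langle v,y_j\rangle$. Let $\mu$ be $\nu$ conditioned on $C_i$, and let $\mu'(j)=\nu(j)\sigma_i(j)/\mathbb E_\nu\sigma_i$. By (10), the cosine $\chi(j)=\sigma_i(j)/(\|v\|\|y_j\|)$ satisfies
$$\mathbb E_{\mu'}\chi=\frac{\|v\|}{n\,\mathbb E_\nu\sigma_i}\ge\frac1{\sqrt n},\qquad \mathbb E_\mu\chi\le\frac{4\eta n}{\|v\|}\le\frac{4\eta\sqrt n}{16\eta D}\le\frac1{2\sqrt n}.\tag{11}$$

Draw a standard Gaussian vector $g$, common to all rows. Put $\psi(j)=\mathrm{sign}\langle g,y_j\rangle$ and $\xi_i=\mathbb E_\mu\psi-\mathbb E_{\mu'}\psi$. We have
$$\mathbb E_g\big[\psi(j)\langle g,v/\|v\|\rangle\big]=\sqrt{2/\pi}\,\chi(j).$$
By (11) and Cauchy–Schwarz, $\mathbb E_g\xi_i^2\ge1/(2\pi n)\ge1/(7n)$. The variable $\xi_i$ is symmetric and $|\xi_i|\le2$. Therefore
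$$\Pr_g\Big(\xi_i\ge\frac1{4\sqrt n}\Big)\ge\frac18\Big(\frac1{7n}-\frac1{16n}\Big)\ge\frac1{100n}.$$

Fix $g$ for which this event holds for at least a fraction $1/(100n)$ of the given rows. Let $\nu'$ be proportional to $(1+\psi/2)\nu$. It has full support and is at most $3\nu$. For each of these rows, the ratio in the claim is multiplied by
$$\frac{1+\mathbb E_\mu\psi/2}{1+\mathbb E_{\mu'}\psi/2}\ge1+\frac{\xi_i}3\ge1+\frac1{12\sqrt n}.\qquad∎$$

Now start with all rows and the uniform distribution on $J_0$. If at least half of the current rows are finished, return those rows as $I_1$. Otherwise apply Claim 3 to the unfinished rows, keep the rows whose ratio increases as stated, and repeat.

Each ratio starts at least at $\frac12(\eta/3)^k$ and never exceeds $1/\eta$. The row set stays nonempty, so there are $O(k\sqrt D\log(1/\eta))$ repetitions. Each keeps at least a fraction $1/(200n)$ of the rows and multiplies every probability by at most 3. This gives the stated value of $\kappa$. ∎

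## C Proof for Theorem 3

Let $g$ take values in $[0,H]$ on a target layer. Extend it to earlier layers by the Bellman recursion $g(s)=G_s(u_s(g))$. Then $0\le g\le2H$. Put
$$E_r=H\big(Z^2(3n+4)\big)^r.$$

**Claim 4.** *Suppose $s$ lies $r$ steps before the target and $0\le i\le n$. Then $\mathrm{Est}(s,i)$ uses at most $(3n+3)^r4^i$ samples, and its root mean square error as an estimate of $g(s)$ is at most $E_r2^{-i}$. For $r\ge1$, the root mean square of $Z^2\|\hat u-u_s(g)\|$ obeys the same bound.*

*Proof for Claim 4.* The case $r=0$ is immediate. The error bound also holds at $i=-1$ for every $r$, because $g\le2H$.

For $r\ge1$, induction shows that each summand at level $j$ has root mean square norm at most $3E_{r-1}2^{-j}$. The average of $4^{i-j}$ independent summands therefore deviates from its mean by at most $3E_{r-1}2^{-i}$ in root mean square. The means telescope to $\mathbb E[\mathrm{Est}(s',i)e_z]$, which is within $E_{r-1}2^{-i}$ of $u_s(g)$. So the error of $\hat u$ is at most $(3n+4)E_{r-1}2^{-i}$. The error bound follows because $G_s$ is $Z^2$-Lipschitz.

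The number of samples is at most
$$\sum_{j=0}^i4^{i-j}\big(1+2(3n+3)^{r-1}4^j\big)\le(3n+3)^r4^i.\qquad∎$$

**Cost.** Let $\ell=\lceil\sqrt H\rceil$. Each addition to $\mathcal C_h$ at least doubles $\det\Lambda_h$, so
$$2^{|\mathcal C_h|}\le(1+2^nB^2|\mathcal C_h|)^d.$$
Hence $|\mathcal C_h|\le c$ for some $c=O(dn)$ with $c\ge1$. There are at most $Hc+1$ passes through steps 2–3, each with at most $Hc+1$ top-level calls to $\mathrm{Est}$. Over the episode, the cost is at most
$$H+H(Hc+1)^2(3n+3)^\ell4^n=\exp(O(\sqrt H\,L)).$$

**Accuracy.** Call a checkpoint state *covered* if $\varphi(s)^\top\Lambda_h^{-1}\varphi(s)\le1$. Couple each pass with a virtual pass that sets $g_h=V^*$ at uncovered states and never restarts. The final real pass coincides with its virtual pass.

By Claim 4, Chebyshev's inequality and a union bound, all top-level calls in the virtual passes satisfy $Z^2\|\hat u-u_s(g)\|\le2^{-n/2}$, except with probability at most
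$$(Hc+1)^2E_\ell^2\,2^{-n}.\tag{12}$$

Assume they do. In a virtual pass, let $\varepsilon_h=\|g_h-V^*\|_\infty$ on checkpoint $h$, and let $h'$ be the next checkpoint. Bellman backups are nonexpansive in the maximum norm, so
$$|y_s-V^*(s)|\le\varepsilon_{h'}+2^{-n/2}\qquad(s\in\mathcal C_h).$$
At a covered state, the regression error is at most
$$\|\hat\theta_h-\theta_h^*\|_{\Lambda_h}\le\Big(\sum_{s\in\mathcal C_h}(y_s-V^*(s))^2\Big)^{1/2}+2^{-n/2}.$$
Clipping cannot increase this error, and uncovered states have no error. Thus
$$\varepsilon_h+2^{-n/2}\le3\sqrt c\,\big(\varepsilon_{h'}+2^{-n/2}\big).$$
We have $\varepsilon_{H+1}=0$, and there are at most $\sqrt H$ other checkpoints. By (2), the last call therefore satisfies
$$\max_a|G_{s_0,a}(\hat u)-Q^*(s_0,a)|\le(3\sqrt c)^{\sqrt H}\,2^{-n/2}.\tag{13}$$

For $n=\lceil C\sqrt H\,L\rceil$, we have $\log c=O(L+\log C)$ and $\log E_\ell=O(\sqrt H(L+\log C))$. A sufficiently large absolute constant $C$ makes (12) at most $\epsilon/(2H^2)$ and (13) at most $\epsilon/(4H)$.

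The returned intervention $a$ then satisfies $\mathbb E[V^*(s_0)-Q^*(s_0,a)]\le\epsilon/H$. Summing over the $H$ steps of the episode proves $\epsilon$-soundness. ∎
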